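# Utility Gap Reduction in Fair Influence Maximization: Tight Bounds for Symmetric, Independent Welfare Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions that spread information through a social network are often judged by the gap between the best- and worst-served communities. Rahmattalabi et al. (2021) select influencers with a welfare function, which should favor any move of one influencer that narrows this gap without lowering total influence. They showed that this principle can conflict with their five others, and asked on which classes of networks all six are compatible.

We answer this question, and find the exact size of the conflict, for every class of undirected networks specified by community proportions and by which pairs of communities may share edges. The *distortion* of an ordering is the largest factor of gap reduction that it fails to favor. Among all symmetric, independent orderings of individual utilities, continuous or not, ranking by mean and then by variance has the least worst-case distortion on every such class. For $C$ equal-size communities with unrestricted edges, this distortion is exactly $\sqrt{2\lfloor C^2/4\rfloor/C}\approx\sqrt{C/2}$. Isoelastic welfare has worst-case distortion $(1+o(1))C/(e\ln C)$ there, even when its parameter is tuned to the network. Some ordering satisfies all six principles throughout a class exactly when there are two communities, or when the communities are disconnected and of equal size. The size condition corrects an earlier claim.

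## 1 Introduction

Programs for HIV prevention and disaster preparedness train a few peer leaders and rely on social ties to reach everyone else. Influence maximization (Kempe, Kleinberg, and Tardos 2003) chooses these leaders to maximize reach, which can leave some communities far behind. Rahmattalabi et al. (2021) proposed maximizing an isoelastic welfare function instead, with one parameter $\alpha$ that trades total influence against the *utility gap* between communities.

Their framework rests on five principles from welfare economics and a new one, *utility gap reduction*. They gave a network on which isoelastic functions prefer a gap of 0.52 to a gap of 0.50 at equal total influence. They also stated that no conflict arises when communities are disconnected, and they observed none in experiments on stochastic block models. They left open which classes of networks admit all six principles. It also remained unclear whether the conflict could be large, and whether another welfare function would reduce it.

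Our contributions are the following. *(i)* For each class of undirected networks given by community proportions and permitted between-community edges, we prove a tight lower bound on how much any symmetric, independent ordering of individual utilities violates gap reduction. The mean–variance ordering attains it. *(ii)* We determine which of these classes admit all six principles. The positive result for disconnected communities turns out to require equal sizes. *(iii)* For $C$ equal-size communities, we show that the worst-case violation factor of isoelastic welfare is nearly the square of the optimal one, however $\alpha$ is tuned. *(iv)* We show that sparse stochastic block models are asymptotically worst-case instances when the spread probability is the reciprocal of an integer. For equal sizes, we also give a polynomial-size instance that attains the bound asymptotically under weaker, community-level principles.

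**Related Work.** Fish et al. (2019) showed that optimal seeding can widen an access gap under a broad class of welfare functions. Later work addresses scalable isoelastic optimization (Rui et al. 2023) and the cost of parity constraints (Becker, D'Angelo, and Ghobadi 2023). We know of no progress on the compatibility question since it was posed.

Separable orderings and inequality indices have been classified under invariance assumptions (Deschamps and Gevers 1978; Bosmans and Cowell 2010). Our lower bounds assume no invariance. They use cancellation arguments in the style of Kraft, Pratt, and Seidenberg (1959). The closest idea is due to Pomatto, Strack, and Tamuz (2020): at equal means, independent noise can turn smaller variance into second-order dominance. Their noise is unbounded in general, whereas a network needs a finite certificate. We obtain one from Pólya's positivity theorem.

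## 2 Problem Formulation

An *instance* consists of an undirected graph on $N$ vertices, a partition into $C\ge2$ communities of sizes $N_c$, a spread probability $p$, and a budget $K$. A *solution* is a set of at most $K$ seeds, from which influence spreads by the Independent Cascade Model. The utility $u_c$ is the expected fraction of community $c$ that is influenced. Two solutions are *neighboring* if one arises from the other by moving one seed to another community. With $w_c=N_c/N$ and $w(S)=\sum_{c\in S}w_c$, write
$$\mu(\mathbf u)=\sum_c w_cu_c,\qquad \operatorname{Var}(\mathbf u)=\sum_c w_c(u_c-\mu(\mathbf u))^2,\qquad \Delta(\mathbf u)=\max_cu_c-\min_cu_c .$$

Let $\mathbf w$ be a vector of positive rational proportions, and let $H$ be a graph on the communities. The *class* $(\mathbf w,H)$ contains all instances with proportions $\mathbf w$ in which every between-community edge joins communities adjacent in $H$. The values of $N$, $p$ and $K$ are arbitrary. An edgeless $H$ describes disconnected communities, and a complete $H$ imposes no restriction.

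## 3 Existing Principles of Welfare

Following Rahmattalabi et al., each individual receives the utility of their community, and welfare compares vectors in $[0,1]^N$. We allow any *ordering*, meaning a complete and transitive relation $\succeq$. Every welfare function induces one. The six principles are as follows.

**(1) Monotonicity.** Pareto improvements are strictly preferred.

**(2) Symmetry.** Permuting individuals gives an indifferent vector.

**(3) Independence of Unconcerned Individuals.** If two vectors agree on an individual, changing that common value does not change their comparison.

**(4) Affine Invariance.** Applying $x\mapsto ax+b$ with $a>0$ to all utilities preserves comparisons.

**(5) Influence Transfer.** Let $\mathbf u\neq\mathbf v$ come from neighboring solutions, and suppose that one indexing sorts both increasingly. If $\sum_{c\le j}N_c(v_c-u_c)\ge0$ for all $j$, then $\mathbf v\succ\mathbf u$.

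**(6) Utility Gap Reduction.** If $\mathbf u,\mathbf v$ come from neighboring solutions, $\mu(\mathbf v)\ge\mu(\mathbf u)$ and $\Delta(\mathbf v)<\Delta(\mathbf u)$, then $\mathbf v\succ\mathbf u$.

The isoelastic functions are $W_\alpha(\mathbf u)=\sum_cN_cu_c^\alpha/\alpha$ for nonzero $\alpha<1$, and $W_0(\mathbf u)=\sum_cN_c\ln u_c$. On positive vectors they satisfy principles 1–5, with principle 4 restricted to $b=0$. Our lower bounds invoke the principles only on positive vectors, so they apply to $W_\alpha$.

## 4 The Limits of Utility Gap Reduction

### 4.1 Distortion and the Optimal Ordering

The *distortion* of an ordering on an instance is the largest ratio $\Delta(\mathbf u)/\Delta(\mathbf v)$ among pairs that violate principle 6. It may be infinite, and we set it to 1 if there is no violation.

The *mean–variance ordering* prefers the larger mean and breaks ties by the smaller variance. It satisfies principles 1–4 directly, since at equal means it compares sums of squares. It also satisfies principle 5, whose hypothesis at equal means says that $\mathbf u$ strictly majorizes $\mathbf v$.

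To describe what moving one seed can do, call $(\mathbf u,\mathbf v)\in\mathbb R^C\times\mathbb R^C$ a *move* if
$$\mu(\mathbf u)=\mu(\mathbf v)\quad\text{and}\quad \mathbf v-\mathbf u=\boldsymbol\beta-\boldsymbol\gamma$$
for nonnegative vectors $\boldsymbol\beta,\boldsymbol\gamma$ whose supports are each empty or connected in $H$. Define
$$\lambda^*(\mathbf w,H)=\sup\left\{\frac{\Delta(\mathbf u)}{\Delta(\mathbf v)}:(\mathbf u,\mathbf v)\text{ is a move and }0<\operatorname{Var}(\mathbf u)\le\operatorname{Var}(\mathbf v)\right\}.$$
Our main result shows that this finite-dimensional quantity is the best achievable distortion. The proofs appear in the appendices.

**Theorem 1.** *The mean–variance ordering has distortion at most $\lambda^*(\mathbf w,H)$ on every instance of the class $(\mathbf w,H)$. For every $\lambda<\lambda^*(\mathbf w,H)$, the class contains an instance on which every ordering satisfying principles 2 and 3 has distortion greater than $\lambda$.*

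One instance defeats all orderings, so designing the welfare function after seeing the network does not help. To prove this, we construct finitely many moves that each shrink the gap by a factor above $\lambda$, but that together leave the histogram of utilities unchanged. A symmetric, independent ordering cannot favor all of them.

**Proposition 1.** *Suppose $w_1\le\dots\le w_C$.*

*(a) If $H$ is connected, then*
$$\lambda^*=\sqrt{\Big(\frac1{w_1}+\frac1{w_2}\Big)\max_{S}\,w(S)\big(1-w(S)\big)},\tag{1}$$
*where $S$ ranges over sets of communities. For equal sizes, this is $\sqrt{2\lfloor C^2/4\rfloor/C}$.*

*(b) If $H$ is edgeless and $C\ge3$, then $\lambda^*=2w_C/(w_1+w_C)$.*

*(c) If sizes are equal and the largest component of $H$ has $s$ communities, then $\sqrt{(s-1)/2}\le\lambda^*\le1+\sqrt s$.*

### 4.2 Networks That Admit All Six Principles

**Corollary 1.** *Fix a class $(\mathbf w,H)$.*

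*(a) If $C=2$, or if sizes are equal and $H$ is edgeless, then the mean–variance ordering satisfies all six principles throughout the class. Otherwise, principles 2, 3 and 6 are inconsistent on some instance of the class.*

*(b) For each $\alpha<1$, the function $W_\alpha$ satisfies principle 6 throughout the class (on solutions with positive utilities) if and only if sizes are equal and either $C=2$ or $H$ is edgeless.*

Proposition 3 of Rahmattalabi et al. asserts that isoelastic functions satisfy gap reduction whenever communities are disconnected. Its proof applies influence transfer, which requires the ranking of communities to be preserved. With unequal sizes, a move that reverses the ranking can break the conclusion.

**Example 1.** Community 1 consists of an 8-vertex star and 2 isolated vertices. Community 2 consists of stars on 32 and 8 vertices and 40 isolated vertices. Let $p=1$ and $K=3$. Place one seed on an isolated vertex of community 1 and one on the large star.

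Placing the third seed on one or the other small star gives $\mathbf u=(0.9,0.4)$ or $\mathbf v=(0.1,0.5)$. Both solutions influence 41 people, and $\mathbf v$ has the smaller gap. Yet $W_\alpha(\mathbf u)>W_\alpha(\mathbf v)$ for every $\alpha<1$.

### 4.3 Connection to Isoelastic Welfare

A decision-maker can inspect several values of $\alpha$ and keep the best outcome. The next theorem determines how much this helps in the worst case.

**Theorem 2.** *Consider $C$ equal-size communities, with $C\to\infty$.*

*(a) There is an instance on which, for every $\alpha<1$, each maximizer of $W_\alpha$ has a gap at least $(1-o(1))\,C/(e\ln C)$ times that of a neighboring solution with the same total influence.*

*(b) On every instance, $W_\alpha$ has distortion at most $(1+o(1))\,C/(e\ln C)$ for all $\alpha<1$ sufficiently close to 1. The $o(1)$ term depends only on $C$.*

| Ordering | Worst-case distortion |
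|---|---|
| Isoelastic, earlier example with $C=3$ | at least $1.04$ |
| Isoelastic, best $\alpha$ for each instance | $(1+o(1))\,C/(e\ln C)$ |
| Any symmetric, independent ordering | at least $\sqrt{2\lfloor C^2/4\rfloor/C}$ |
| Mean–variance, or quadratic (Remark 1) | exactly $\sqrt{2\lfloor C^2/4\rfloor/C}$ |
| Mean, then gap (violates independence) | $1$ |

Table 1: Distortion for $C$ equal-size communities with unrestricted edges.

**Remark 1 (A Submodular Objective).** Let $Q(\mathbf u)=\sum_cN_c(u_c-u_c^2/2)$, so that $Q/N=\mu-\mu^2/2-\operatorname{Var}/2$. If $\mu(\mathbf v)\ge\mu(\mathbf u)$ and $Q(\mathbf u)\ge Q(\mathbf v)$, then $\operatorname{Var}(\mathbf u)\le\operatorname{Var}(\mathbf v)$. Translation preserves gaps and variances, so the distortion of $Q$ never exceeds (1). This is optimal for connected $H$.

The function $Q$ gives up principle 4. As a function of the seeds it is monotone, submodular and zero on the empty set, so the usual greedy $1-1/e$ guarantee applies.

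## 5 Results for Block Models and Small Networks

**Stochastic Block Models.** Fix $\mathbf w$ and positive constants $\kappa_{cc'}=\kappa_{c'c}$. In the sparse block model, vertices of communities $c$ and $c'$ are adjacent independently with probability $\kappa_{cc'}/N$.

**Theorem 3.** *Fix $p$ with $1/p$ an integer, and let $K\ge1$. In the sparse block model, the least distortion of an ordering satisfying principles 2 and 3 converges in probability to (1) as $N\to\infty$.*

This covers the value $p=1/4$ used in the experiments of Rahmattalabi et al. For $C\ge3$, the six principles are therefore inconsistent with high probability. The witnesses are single seeds in small components, so the theorem makes no prediction about optimized solutions at the network sizes they tested.

**Community-Level Principles.** When sizes are equal, one could impose principles 2 and 3 only on vectors in $[0,1]^C$, treating each community as one agent. This assumption is strictly weaker. For $C=3$, ranking by mean and then by gap satisfies it and has distortion 1. As $C$ grows, however, the lower bound returns.

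**Theorem 4.** *For large $C$, there is a forest of stars with $C$ communities of equal size $O(C^{4/3})$, and with $p=K=1$, on which every symmetric, independent ordering of $[0,1]^C$ has distortion at least $(1-o(1))\sqrt{C/2}$.*

## Ethics Statement and Broader Impact

The utility gap is only one measure of inequality. In Example 1, many decision-makers would prefer $\mathbf u$ because it serves the worst-off community better. Our results quantify a conflict between principles and do not decide which principle should yield. When a program commits to a small gap, it should check the gap directly, since tuning $\alpha$ may not deliver it.

## A Omitted Proofs from Section 4.1

Write $w_c=n_c/n_0$, where the $n_c$ are positive integers with sum $n_0$.

### A.1 Moves and Networks

Moves are preserved by applying $x\mapsto ax+b$, with $a\ne0$, to both vectors. Among pairs with equal means, being a move depends only on the sign pattern of $\mathbf v-\mathbf u$. Indeed, multiplying $\beta_c$ and $\gamma_c$ by the same positive number preserves both supports.

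**Lemma 1.** *(a) In the class $(\mathbf w,H)$, neighboring solutions with equal means form a move.*

*(b) Take finitely many integer moves with $\mathbf u\ne\mathbf v$ and all entries at least 2. For every large integer $M$, some instance of the class with $N_c=Mn_c$ realizes each pair $(\mathbf u/M,\mathbf v/M)$ by neighboring solutions.*

*(c) If $H$ is complete and $1/p$ is an integer, each solution in (b) can be a single seed at the center of a star component that does not depend on $M$.*

*Proof.* (a) Let $\boldsymbol\gamma$ and $\boldsymbol\beta$ be the marginal utility vectors of the old and new seed, relative to the common seeds. Suppose that a vertex is reached from the extra seed but not from the common seeds. Then the same holds for every vertex on a live path from the extra seed to it. Each support is therefore empty or connected in $H$.

(b) We may take $\beta_c=(v_c-u_c)_++\iota_c$ and $\gamma_c=(u_c-v_c)_++\iota_c$, where $\iota_c$ indicates that $c$ lies in both original supports. This preserves the supports and gives $u_c-\gamma_c\ge1$.

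Let $p=1$ and $K=C+1$. For each move, build one connected component with $n_c\gamma_c$ vertices in each community $c$, and another with $n_c\beta_c$ vertices in each $c$. Permitted edges suffice because the supports are connected. Also build a path of $n_c(u_c-\gamma_c)$ vertices inside each $c$. Pad the communities with isolated vertices.

Seeding all $C$ paths and one of the two components gives $\mathbf u/M$ or $\mathbf v/M$. Place the old seed in a community whose utility falls, and the new seed in one whose utility rises.

(c) To realize $\mathbf u/M$, put the center in any community $i$. Give it $(n_iu_i-1)/p$ leaves in $i$ and $n_cu_c/p$ leaves in each other $c$. Do the same for $\mathbf v$, with a different $i$. ∎

### A.2 A Finite Cycle of Moves

Fix $1\le\lambda<\lambda^*$, and call a move *steep* if $\Delta(\mathbf u)>\lambda\Delta(\mathbf v)$.

**Lemma 2.** *There is a steep integer move with $\operatorname{Var}(\mathbf v)>\operatorname{Var}(\mathbf u)$, and there is one with $\min\mathbf v<\min\mathbf u$.*

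*Proof.* Real moves suffice. The moves with a given sign pattern form a relatively open subset of a rational subspace, and the required inequalities are open conditions. We can therefore pass to rational vectors and scale.

By the definition of $\lambda^*$, some steep move has $\operatorname{Var}(\mathbf v)\ge\operatorname{Var}(\mathbf u)$. Variance is strictly convex along the line through $\mathbf u$ and $\mathbf v$. Replacing $\mathbf v$ by $\mathbf v+\varepsilon(\mathbf v-\mathbf u)$ for small $\varepsilon>0$ gives the first move.

Normalize this move so that $\min\mathbf v=0$ and $\max\mathbf v=1$. Since the means agree,
$$\phi(t):=\sum_cw_c\big[(v_c-t)_+-(u_c-t)_+\big]=\sum_cw_c\big[(t-v_c)_+-(t-u_c)_+\big].\tag{2}$$
We have $\int\phi=(\operatorname{Var}\mathbf v-\operatorname{Var}\mathbf u)/2>0$, so $\phi(t)>0$ for some $t$. The two expressions force $0<t<1$.

As $\Delta(\mathbf u)>\lambda$, either $\max\mathbf u-t>\lambda(1-t)$ or $t-\min\mathbf u>\lambda t$. The reflection $x\mapsto1-x$ exchanges these cases, so assume the first.

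Let $S^+$ and $S^-$ be the sets of communities whose utility rises and falls, respectively. Let $i$ maximize $u_i$. Then $u_i>1$, so $i\in S^-$. The first expression in (2) gives
$$w_i\big(u_i-\max(v_i,t)\big)<w(S^+)(1-t).\tag{3}$$
Let $\mathbf u'$ be the $i$th unit vector. We define $\mathbf v'$ in two cases. In both, its unspecified entries are zero and $\eta>0$ is chosen to match the means.

- Suppose $S^-=\{i\}$. The second expression in (2) forces $v_i<t$, so (3) gives $\lambda<w(S^+)/w_i$. Let $\mathbf v'$ equal $-\varepsilon$ at $i$ and $\eta$ on $S^+$. As $\varepsilon\to0$, its gap tends to $w_i/w(S^+)<1/\lambda$.
- Suppose $|S^-|\ge2$. Since $u_i-1>(\lambda-1)(1-t)$, inequality (3) gives $\lambda<1+w(S^+)/w_i$. Let $\mathbf v'$ equal $-\varepsilon$ on $S^-\setminus\{i\}$ and $\eta$ on $S^+\cup\{i\}$. Its gap tends to $w_i/(w_i+w(S^+))<1/\lambda$.

For small $\varepsilon$, the pair $(\mathbf u',\mathbf v')$ has the same sign pattern as $(\mathbf u,\mathbf v)$. It is thus a steep move, and it lowers the minimum. ∎

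For an integer move, record the change in the histogram by the Laurent polynomial
$$P(X)=\sum_cn_c\,(X^{v_c}-X^{u_c}).$$
We use the following form of the theorem of Pólya (1928): *if a real Laurent polynomial is positive on $(0,\infty)$, then its product with $(1+X)^k$ has nonnegative coefficients for all large $k$.* It follows from the version for positive binary forms by removing the lowest power of $X$ and homogenizing.

**Lemma 3.** *Some nonempty finite list of steep integer moves has polynomials that sum to zero.*

*Proof.* Since $P(1)=P'(1)=0$, we can write $P=(X-1)^2h$. Here $h(1)=n_0(\operatorname{Var}\mathbf v-\operatorname{Var}\mathbf u)/2$.

Let $\mathcal S$ consist of all nonempty positive rational combinations of the polynomials $h$ of steep integer moves. Translating a move by $\pm1$ multiplies $h$ by $X^{\pm1}$. Hence $\mathcal S$ is closed under addition, and under multiplication by nonzero Laurent polynomials with nonnegative rational coefficients. After clearing denominators, it suffices to show that $0\in\mathcal S$.

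*A positive element.* The first move of Lemma 2 gives $h_0\in\mathcal S$ with $h_0(1)>0$. Choose a rational $\rho>1$ such that $h_0>0$ on $[\rho^{-3},\rho^3]$.

For the second move, $P(X)>0$ for small $X>0$. Scaling that move by an integer $k$ replaces $P(X)$ by $P(X^k)$. Taking $k$ large gives $h_-\in\mathcal S$ that is positive on $(0,1/\rho]$. Negating this move gives $h_+\in\mathcal S$ that is positive on $[\rho,\infty)$. Set
$$g=h_0+(X/\rho^2)^jh_++(\rho^2X)^{-j}h_-\in\mathcal S.$$
For large $j$, we check that $g>0$ on $[1,\infty)$.

- On $[1,\rho]$, the first term is positive and the other two tend uniformly to zero.
- On $[\rho,\rho^3]$, the first two terms are positive and the third tends uniformly to zero.
- On $[\rho^3,\infty)$, we have $(|h_0|+|h_-|)/h_+\le X^D$ for some fixed $D$. Also $(X/\rho^2)^j\ge X^{j/3}$ and $(\rho^2X)^{-j}\le1$, so $j>3D$ suffices.

The interval $(0,1]$ is symmetric. By Pólya's theorem, $\mathcal S$ contains a nonzero $q_1$ with nonnegative coefficients.

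*A negative element.* The pair $\mathbf u=(n_2,-n_1,0,\dots,0)$, $\mathbf v=\mathbf 0$ is a steep move for every $H$. Its polynomial $n_1+n_2-n_1X^{n_2}-n_2X^{-n_1}$ is negative for positive $X\neq1$ by the AM–GM inequality, and its $h(1)$ is negative. By Pólya's theorem, $-q_2\in\mathcal S$ for some nonzero $q_2$ with nonnegative coefficients.

Therefore $0=q_2\cdot q_1+q_1\cdot(-q_2)\in\mathcal S$. ∎

### A.3 The Optimal Distortion

*Proof of Theorem 1.* If the mean–variance ordering violates principle 6 on a pair, then the means agree and $0<\operatorname{Var}(\mathbf u)\le\operatorname{Var}(\mathbf v)$. Lemma 1(a) gives the upper bound.

For the lower bound, we may assume $\lambda\ge1$. Take the moves $(\mathbf u^t,\mathbf v^t)$, $t=1,\dots,T$, from Lemma 3. Translate them by a common constant so that all entries are at least 2, and realize them by Lemma 1(b) with $M\ge T$.

Let $U_t$ be the list of length $n_0$ with $n_c$ entries $u^t_c/M$ for each $c$, and define $V_t$ likewise. The individual utility vectors of the $t$th pair of solutions consist of $M$ copies of $U_t$ and $M$ copies of $V_t$.

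Consider any symmetric, independent ordering. It compares two lists of the same length at most $N$ by padding both with common entries. The outcome depends on neither the padding nor the positions.

Suppose $V_t\succ U_t$ for every $t$. Since $Tn_0\le N$, replacing one list at a time gives $(V_1,\dots,V_T)\succ(U_1,\dots,U_T)$. But these two lists are permutations of each other by Lemma 3, which contradicts symmetry.

Hence $U_t\succeq V_t$ for some $t$. Replacing the $M$ copies one at a time gives $\mathbf u^t/M\succeq\mathbf v^t/M$. This move is steep, so the distortion exceeds $\lambda$. ∎

*Proof of Proposition 1.* (a) Every pair with equal means is a move, because $\boldsymbol\beta$ and $\boldsymbol\gamma$ may have full support. We use weighted forms of the classical range–variance inequalities of Popoviciu and von Szőkefalvi Nagy.

Variance is convex, so its maximum over a cube occurs at a vertex. Thus
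$$\operatorname{Var}(\mathbf v)\le\Delta(\mathbf v)^2\max_Sw(S)(1-w(S)),$$
with equality for a suitable indicator vector. By Cauchy–Schwarz,
$$\Delta(\mathbf u)^2\le(1/w_1+1/w_2)\operatorname{Var}(\mathbf u),$$
with equality for $(1/w_1,-1/w_2,0,\dots,0)$. Shifting and scaling these two extremal vectors to have equal means and variances proves (1).

(b) A nontrivial move changes two coordinates $i,j$, say with $w_i\le w_j$. If it does not decrease variance, an affine change gives $(v_i,v_j)=(w_j,-w_i)$ and $(u_i,u_j)=t(w_j,-w_i)$ with $|t|\le1$. Then $\Delta(\mathbf v)\ge w_i+w_j$ and $\Delta(\mathbf u)\le\Delta(\mathbf v)+w_j-w_i$. The ratio is therefore at most $2w_j/(w_i+w_j)$. Equality holds when $t=-1$ and all other coordinates equal $w_j$. Now maximize over $i$ and $j$.

(c) For the lower bound, apply (a) within a largest component and place all other coordinates at the mean.

For the upper bound, a move changes at most $2s$ coordinates. Translate so that their mean is zero, and let $[-a,b]$ be the range of $\mathbf v$. Summing $(b-v_c)(v_c+a)\ge0$ over the changed coordinates gives
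$$\sum_{\text{changed}} u_c^2\le\sum_{\text{changed}} v_c^2\le2s\,ab\le s\Delta(\mathbf v)^2/2.$$
Two changed coordinates of $\mathbf u$ therefore differ by at most $\sqrt s\,\Delta(\mathbf v)$. Any other two differ by at most $(1+\sqrt{s/2})\Delta(\mathbf v)$. ∎

## B Omitted Proofs from Sections 4.2 and 4.3

*Proof of Corollary 1.* (a) By Theorem 1, we must decide when $\lambda^*=1$. Adding edges to $H$ cannot decrease $\lambda^*$. Proposition 1 therefore gives $\lambda^*=1$ in the two listed cases, and $\lambda^*>1$ when $C\ge3$ and sizes are unequal.

Suppose that $C\ge3$, sizes are equal, and $\{1,2\}$ is an edge of $H$. We reuse the numbers of Rahmattalabi et al.:
$$\mathbf u=(34,86,60,60,\dots,60),\qquad\mathbf v=(30,80,70,60,\dots,60).$$
This move lowers the gap from 52 to 50 and raises the sum of squared deviations from 1352 to 1400. Hence $\lambda^*>1$.

(b) In the listed cases, neighboring solutions differ in at most two coordinates, which have equal weight. Let their sorted values be $x_1\le x_2$ in $\mathbf u$ and $y_1\le y_2$ in $\mathbf v$, with $y_1+y_2\ge x_1+x_2$. A smaller gap requires $y_1>x_1$ or $y_2<x_2$, and the latter implies the former. Strict monotonicity and strict concavity now give $W_\alpha(\mathbf v)>W_\alpha(\mathbf u)$.

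By (a), the only remaining case is $C=2$ with $w_1<w_2$. Take $\mathbf u=(1+w_2,1-w_1)$ and $\mathbf v=(1-w_2,1+w_1)$, which have equal means and gaps. Let $J(r)$ be the average of $x^{\alpha-1}$ over $[1-r,1+r]$. Strict convexity makes $J$ strictly increasing, so
$$W_\alpha(\mathbf u)-W_\alpha(\mathbf v)=2Nw_1w_2\big(J(w_2)-J(w_1)\big)>0.$$
Contract $\mathbf v$ slightly toward its mean by a rational factor, scale both vectors to integers, and apply Lemma 1(b). ∎

**Lemma 4.** *Let $\mathbf u,\mathbf v$ be positive vectors with equal means, each taking two values. If $\max\mathbf u>\max\mathbf v$ and $\sum_cw_cu_c\ln u_c<\sum_cw_cv_c\ln v_c$, then $W_\alpha(\mathbf u)>W_\alpha(\mathbf v)$ for all $\alpha<1$.*

*Proof.* The function $F(\alpha)=\sum_cw_c(u_c^\alpha-v_c^\alpha)$ is a nonzero combination of at most four exponentials. By Rolle's theorem, it has at most three real zeros, counted with multiplicity.

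We have $F(0)=F(1)=0$, $F'(1)<0$, and $F>0$ for large $\alpha$. The third zero thus exceeds 1. Consequently $F>0$ on $(0,1)$, $F'(0)>0$, and $F<0$ on $(-\infty,0)$. These are the required inequalities. ∎

In Example 1, the last hypothesis reads $9^9\,4^{32}<5^{40}$. It holds because the two sides are approximately $7.1\cdot10^{27}$ and $9.1\cdot10^{27}$.

*Proof of Theorem 2.* (a) Fix $\varepsilon\in(0,1)$. Let $\mathbf v$ have $\lceil C/e\rceil$ entries equal to 1 and all others equal to $1/C$. Let $\mathbf u$ have one entry $D=\lfloor(1-\varepsilon)C/(e\ln C)\rfloor$, and let its other entries equal the value $b$ that matches the totals. Then $b\to1/e$, and
$$\sum_cu_c\ln u_c=-\varepsilon C/e+o(C),\qquad\sum_cv_c\ln v_c=o(C).$$
Lemma 4 applies for large $C$, and $\Delta(\mathbf u)/\Delta(\mathbf v)=(1-o(1))D$.

Scale to integers and use Lemma 1(c) with $p=K=1$. The instance consists of two stars and isolated vertices. The empty solution and the isolated seeds are Pareto dominated, so every maximizer lies in the star of $\mathbf u$. Finally, let $\varepsilon\to0$ slowly.

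(b) An instance has finitely many solutions. Expand $W_\alpha$ at $\alpha=1$. For $\alpha$ close enough to 1, every violating pair then has equal means $\mu$ and satisfies $\sum u_c\ln u_c\le\sum v_c\ln v_c$. Strict convexity implies $\Delta(\mathbf v)>0$.

Rescale so that $\Delta(\mathbf v)=1$. Put $D=\Delta(\mathbf u)$ and $B(y)=y\ln(y/\mu)-y+\mu\ge0$. We claim that
$$\sum_cB(u_c)\le\sum_cB(v_c)\le C\min\{1/(4\mu),\,1/e\}.\tag{4}$$
The bound $C/(4\mu)$ follows from $B(y)\le(y-\mu)^2/\mu$ and $\operatorname{Var}(\mathbf v)\le1/4$. For the other bound, write $\frac1C\sum B(v_c)=\frac1C\sum v_c\ln v_c-\mu\ln\mu$. Its derivative under a common upward shift is $\frac1C\sum\ln v_c-\ln\mu\le0$. It is therefore largest when $\min\mathbf v=0$, where it is at most $0+1/e$.

Assume that $D\ge C/(e\ln C)$ and that $C$ is large. Some $r=|u_c-\mu|$ is at least $D/2$, so $r^2\ge C$. Since $B''(y)=1/y$, inequality (4) gives
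$$\frac{r^2}{2(\mu+r)}\le\frac{C}{4\mu},\qquad\text{and hence}\qquad\mu\le C/r\le2e\ln C.$$
Now $\max\mathbf u\ge D>\mu$, and $B$ increases beyond $\mu$. Therefore
$$C/e\ge B(D)\ge D\big(\ln(D/\mu)-1\big)\ge(1-o(1))D\ln C.\qquad∎$$

## C Omitted Proofs from Section 5

*Proof of Theorem 3.* The mean–variance ordering gives the upper bound. For the lower bound, fix $\lambda$ below (1). By Lemma 1(c) and the proof of Theorem 1, it suffices that a fixed finite collection of community-labeled stars appear as components when $N$ is large.

Let $Y$ count the embeddings of one such star, with $k$ vertices, as a component. There are $\Theta(N^k)$ placements, each succeeding with probability $\Theta(N^{1-k})$. Hence $\mathbb EY=\Theta(N)$.

Two successful placements have identical or disjoint vertex sets. For disjoint placements, the joint probability is $1+O(1/N)$ times the product. Thus $Y$ has variance $O(N)$, and Chebyshev's inequality gives $\Pr[Y=0]=O(1/N)$. A union bound over the stars completes the proof. ∎

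*Proof of Theorem 4.* We select a utility level at which a small spread is most costly, using a weight that decays toward the boundary. This is an ordinal version of the point-picking argument from geometric analysis.

**The instance.** For $m\ge3$, set
$$k_m=\tfrac{m+2}{m-2}\big(m^6+2m^5\ln(2m^3+1)\big)+2m^5=(1+o(1))m^6.$$
Choose the largest integer $m$ with $2k_m+20m^3\le C$. Put $L=m^3=(1-o(1))\sqrt{C/2}$ and $R=2m^4$. We use levels $0,\dots,R$, with weights
$$\psi(y)=\lceil\min(y,R-y)/m^2\rceil\in[1,m^2]\qquad(0<y<R).$$

Fix a level $0<x\le R/2$. Define $\tau>0$ by $x\sinh\tau=L$, and put $y_\pm=xe^{\pm\tau}$, $a=\lfloor x-y_-\rfloor$ and $b=\lfloor y_+-x\rfloor$. Then
$$2L-2<a+b\le2L,\qquad 0<x-a,\qquad x+b\le R/2+2L<R.$$
Let $t_y=y-(x-a)$ for $x-a<y<x$, let $t_y=x+b-y$ for $x<y<x+b$, and let $t_y=0$ otherwise. Define
$$k=\psi(x)\sum_y\lceil t_y/\psi(y)\rceil .$$

We claim that $k\le k_m$. Comparing sums with integrals of monotone functions gives
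$$I:=\sum_y\frac{t_y}y\le\int_{y_-}^x\Big(1-\frac{y_-}y\Big)dy+\int_x^{y_+}\Big(\frac{y_+}y-1\Big)dy=2x(1-\cosh\tau+\tau\sinh\tau).$$
Differentiation shows that $2(1-\cosh\tau+\tau\sinh\tau)\le\sinh^2\tau$, so $xI\le L^2$. Also $I\le2L\tau\le2L\ln(2L+1)$. Wherever $t_y>0$, we have $\psi(y)\ge\frac{m-2}{m+2}\,y/m^2$. Rounding adds at most $2Lm^2$, so
$$k\le\tfrac{m+2}{m-2}(x+m^2)I+2m^5\le k_m.$$

Let $\mathbf u^x$ have one community at level $x-a$, one at $x+b$, and the rest at $x$. Let $\mathbf v^x$ have $a+k$ communities at $x-1$, $b+k$ at $x+1$, and the rest at $x$. This is possible because $2k+a+b\le C$. The totals agree, and the ratio of the gaps is $(a+b)/2>L-1$. For $R/2<x<R$, define these objects by reflection.

For every $0<x<R$, also include the *equalizing pair* $(x-1,x+1,x,\dots,x)$ and $(x,\dots,x)$. Add 2 to all levels, and realize all pairs by Lemma 1(c) with $p=1$. This takes $O(R)$ stars with $O(R)$ vertices per community each. Communities of size $O(R^2)=O(C^{4/3})$ therefore suffice.

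**The ordering.** For an integer vector $\xi$ indexed by levels and summing to zero, let $\|\xi\|=\frac12\sum_y|\xi_y|$. If $\|\xi\|\le C$, then $\xi$ is the histogram of some profile $\mathbf u$ minus that of some profile $\mathbf v$. Write $\xi\succeq0$ if $\mathbf u\succeq\mathbf v$. Symmetry and independence make this well defined. Making two replacements on disjoint sets of communities shows that
$$\xi\succeq0,\quad\xi'\succeq0,\quad\|\xi\|+\|\xi'\|\le C\quad\Longrightarrow\quad\xi+\xi'\succeq0.\tag{5}$$

Let $d_y=2e_y-e_{y-1}-e_{y+1}$, where $e_y$ is the unit vector at level $y$. We may assume $d_y\succeq0$ for all $0<y<R$, since otherwise an equalizing pair gives infinite distortion.

The relation "$\psi(x)d_x-\psi(y)d_y\succeq0$" between levels is complete, and it is transitive by (5). Let $x$ be a greatest level for this relation. Adding copies of $d_y$ one at a time gives
$$\psi(x)d_x-jd_y\succeq0\qquad\text{for all }0<y<R\text{ and }0\le j\le\psi(y).\tag{6}$$

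Take the values $a,b,k,t_y$ belonging to this $x$. For each $y$ in increasing order, add $\lceil t_y/\psi(y)\rceil$ vectors of the form (6) whose values of $j$ sum to $t_y$. Every partial sum equals $k'd_x-\sum_yt'_yd_y$, where $k'\le k$, $0\le t'\le t$, and $t'$ agrees with $t$ below some cut level and vanishes above it.

The coefficient of $e_z$ in $\sum_yt'_yd_y$ is $2t'_z-t'_{z-1}-t'_{z+1}$, which has magnitude at most $4L$. It vanishes outside eight levels: $x-a$, $x-1$, $x$, $x+1$, $x+b$, and the three levels around the cut. Each partial sum therefore has norm at most $2k_m+16L$. Each summand has norm at most $4m^2$, so (5) applies at every step. We obtain
$$kd_x-\sum_yt_yd_y\succeq0.$$

Finally, telescoping gives
$$e_{x+b}-e_x-b(e_{x+1}-e_x)=-\sum_{y>x}t_yd_y,\qquad e_{x-a}-e_x-a(e_{x-1}-e_x)=-\sum_{y<x}t_yd_y.$$
Hence $kd_x-\sum_yt_yd_y$ is exactly the histogram of $\mathbf u^x$ minus that of $\mathbf v^x$. Thus $\mathbf u^x\succeq\mathbf v^x$, and the distortion exceeds $L-1$. ∎
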